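\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}

\title{\large\bf Sharp small-delay rates for evolution systems of measures\\
of non-autonomous hybrid stochastic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract}\quad
We determine how fast evolution systems of measures of stochastic delay systems with Markovian switching converge when the maximal delay $\rho$ tends to zero. The coefficients are globally Lipschitz in the state and of linear growth, uniformly in time. The noise may be degenerate, and the delay is any deterministic Borel function with values in $[0,\rho]$. We assume that the system without delay is dissipative in mean square and exponentially mixing in the Wasserstein-1 distance. For evolution systems that are tight in the past, the Wasserstein-1 error in the law of the current state and mode is at most
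$C\big(\rho\sqrt{\log(e/\rho)}+\lambda(\rho)+L_d\sqrt\rho\big)$.
Here $\lambda(\rho)$ measures a mixed second difference of the drift, and $L_d$ is the Lipschitz constant of the noise coefficient in the delayed variable. The logarithm can be dropped when the limiting system is autonomous or periodic. Examples show that none of the three terms, including the logarithm, can be improved in general. For autonomous systems of this class controlled through discrete-time observations, we obtain the optimal rate $\rho$ for arbitrary Lipschitz feedback.

\medskip
{\bf Keywords.} Markovian switching; Small delay; Evolution system of measures; Convergence rate; Time reversal; Entropy.

\section{Introduction}

Evolution systems of measures replace invariant measures when the coefficients of a stochastic equation depend on time; see \cite{DR}. Their behavior under a vanishing parameter was examined in \cite{WCT}, and an optimal rate with respect to the noise intensity was recently found in \cite{CSW}. The weak convergence of invariant measures of delay lattice systems as the delay vanishes was established in \cite{LWW}.

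For equations with Markovian switching, small delays arise when a feedback uses discrete-time observations of the state \cite{M,LLLM}. Li, Lin and Pu \cite[Theorem 3.1]{LLP} showed, under tightness and convergence hypotheses, that small-delay limits of evolution systems of measures are again evolution systems of measures. They applied this to a linear feedback with observation interval $\rho$. Under a contractivity condition, the periodic measures of the controlled system converge weakly to the invariant measure of the continuously controlled one \cite[Theorem 4.9]{LLP}. These theorems give no rate.

A solution moves by about $\sqrt\rho$ during one delay, so direct estimates lead to the rate $\sqrt\rho$. Bao and Hao \cite[Theorem 1.6]{BH} proved this rate uniformly in time for a linear delayed drift and a noise with a nondegenerate additive part. Uniform bounds for sampled systems with small noise appear in \cite{DS}. Better rates for nonsmooth drifts are known in neighboring problems. They include the Euler scheme with nondegenerate additive noise \cite{BDG}, the unadjusted Langevin algorithm with a strongly convex potential \cite{PW}, and Riemann sums of stationary Markov processes with a normal generator \cite{AC}. Each of these results uses ellipticity or a symmetry of the generator, and neither is available in the setting of \cite{LLP}.

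In this paper we find the sharp rate for the general Lipschitz equation of \cite{LLP}. We assume only that the equation without delay is dissipative and exponentially mixing, in the sense of $(B_1)$--$(B_2)$ below. This is weaker than the contractivity condition of \cite{LLP}. Our main result, Theorem \ref{main}, states that for small $\rho$ every backward tight evolution system satisfies
\begin{equation}\label{intro}
\sup_{t\in\R}\W_1(\bar\mu^\rho_t,\mu^0_t)\le C\Big(\rho\sqrt{\log(e/\rho)}+\lambda(\rho)+L_d\sqrt\rho\Big).
\end{equation}
The notation is explained below. The logarithm disappears if the limiting coefficients are periodic or autonomous, and it always disappears from long time averages. For the control problem of \cite{LLP} the last two terms vanish. We thus obtain the rate $\rho$, also for nonsmooth nonlinear feedback and irregular observation times (Theorem \ref{control}). Theorem \ref{sharp} shows that each term in \eqref{intro} is attained, including the factor $\sqrt{\log(e/\rho)}$.

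The key estimate says that the present and the delayed state can be interchanged in the time integral of any Lipschitz function. The cost is $\rho$ times the square root of the entropy gained at resolution $\rho$, up to terms of order $\rho$. Several ingredients are classical. We use the forward--backward decomposition of Lyons and Zheng \cite{LZ} and F\"ollmer's entropy approach to time reversal \cite{F}; see also \cite{HP}. The relation between entropy and the Jacobian of a stochastic flow is familiar from the study of Lyapunov exponents \cite{Bax,BBP}. Passing from finite to infinite time by contraction is also a standard device; see \cite{SS}.

We now fix the setting. Let $W$ be an $m$-dimensional two-sided Wiener process. Let $r$ be an irreducible Markov chain on $S=\{1,\dots,N\}$, independent of $W$, with generator $(r_{ij})$ and stationary law $\pi$. Matrices carry the Hilbert--Schmidt norm, and $\|\cdot\|_p$ is the norm of $L^p(\Omega)$. For $0<\rho\le1$, let $C_\rho=C([-\rho,0],\R^n)$ with supremum norm $|\cdot|_\rho$, and write $u_t=u(t+\cdot)\in C_\rho$. Given a Borel function $\rho_0:\R\to[0,\rho]$, consider
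\begin{equation}\label{eq}
\begin{split}
du^\rho(t)&=f\big(t,r(t),u^\rho(t),u^\rho(t-\rho_0(t))\big)dt\\
&\quad+g\big(t,r(t),u^\rho(t),u^\rho(t-\rho_0(t))\big)dW(t),\qquad t>s,\quad u^\rho_s=\xi.
\end{split}
\end{equation}
The functions $f$ and $g$ are Borel. We always assume that there are $L>0$ and $L_d\in[0,L]$ such that, for all values of the arguments,

\medskip
$(A_0)$ \ $|f(t,j,x,y)-f(t,j,x',y')|\le L|x-x'|+L|y-y'|$, and

\hspace{2.4em}$|g(t,j,x,y)-g(t,j,x',y')|\le L|x-x'|+L_d|y-y'|$;

\smallskip
$(A_1)$ \ $|f(t,j,0,0)|+|g(t,j,0,0)|\le L$.

\medskip\noindent
With $b(t,j,x)=f(t,j,x,x)$ and $\sigma(t,j,x)=g(t,j,x,x)$, the limiting equation is
\begin{equation}\label{lim}
du^0(t)=b(t,r(t),u^0(t))dt+\sigma(t,r(t),u^0(t))dW(t).
\end{equation}
Both equations are well posed \cite{MY}. The Markov processes $(u^\rho_t,r(t))$ and $(u^0(t),r(t))$ have Feller transition kernels $P^\rho_{s,t}$ and $P^0_{s,t}$. Random initial data are allowed, provided that, given $r(s)$, the initial data, the future of $r$ and the future increments of $W$ are independent.

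A family $(\mu_t)_{t\in\R}$ of probability measures is an \emph{evolution system of measures} if $\mu_sP_{s,t}=\mu_t$ for $s\le t$. We call it \emph{backward tight} if $\{\mu_{s_k}\}$ is tight for some sequence $s_k\to-\infty$. Periodic families have this property. Some such restriction is needed, as the family $\delta_{e^{-t}}$ for $u'=-u$ shows. As in \cite{LLP}, a measure $\mu$ on $C_\rho\times S$ is compared with the limit through its image $\bar\mu$ under $(\xi,j)\mapsto(\xi(0),j)$.

For measures $\mu,\nu$ on $\R^n\times S$ with the same $S$-marginal, put
\[
\W_p(\mu,\nu)=\inf\big\{\|Y-Y'\|_p:\ (Y,\iota)\sim\mu,\ (Y',\iota)\sim\nu\big\}.
\]
This distance dominates the bounded Lipschitz metric of \cite{LLP}. Our stability assumptions concern \eqref{lim} only. There are $M,\gamma>0$ such that, for $s\le t$, $x,y\in\R^n$ and $j\in S$,

\medskip
$(B_1)$ \ $\E|u^0(t)|^2\le M(1+e^{-\gamma(t-s)}|x|^2)$ whenever $(u^0(s),r(s))=(x,j)$;

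\smallskip
$(B_2)$ \ $\W_1(\delta_{(x,j)}P^0_{s,t},\delta_{(y,j)}P^0_{s,t})\le Me^{-\gamma(t-s)}|x-y|$.

\medskip\noindent
Finally, define
\begin{gather*}
\Delta f(t,j,x,y)=f(t,j,x,y)+f(t,j,y,x)-f(t,j,x,x)-f(t,j,y,y),\\
\lambda(\rho)=\sup_{t,j,x,y}\frac{|\Delta f(t,j,x,y)|}{1+|x-y|^2/\rho}.
\end{gather*}
We always have $\lambda(\rho)\le L\sqrt\rho$. If $|\Delta f|\le\Lambda|x-y|^{1+\alpha}$ with $\alpha\in[0,1]$, then $\lambda(\rho)\le\Lambda\rho^{(1+\alpha)/2}$. If $f(t,j,x,y)=h(t,j,x)+K(t,j,y)$, then $\lambda(\rho)=0$, however rough the Lipschitz functions $h$ and $K$ are.

Section 2 constructs evolution systems of measures and bounds their moments. Section 3 proves the convergence rates. Section 4 treats the control problem and gives the examples of optimality.

\section{Existence}

On a time interval $[s,s+T]$ with $T\ge1$, we write $Y^*=\sup_{s\le t\le s+T}|Y(t)|$. Constants $C$ may depend on $n,m,N,L,T$, and on $M,\gamma$ when these are assumed. They never depend on $s$, $\rho$ or $\rho_0$. A solution $X$ of \eqref{lim} with $1+\|X(s)\|_2\le R$ satisfies the standard bounds
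\begin{equation}\label{std}
\|X^*\|_2\le CR,\qquad \Big\|\sup_{t\le v\le t'}|X(v)-X(t)|\Big\|_2\le CR\sqrt{t'-t}\quad(s\le t\le t'\le s+T).
\end{equation}

\begin{lem}\label{comp}
Let $u^\rho$ and $X$ solve \eqref{eq} and \eqref{lim} with the same $W$ and $r$. Suppose $R=1+\||\xi|_\rho\|_2+\|X(s)\|_2<\infty$. Put $\kappa\theta=\max\{s,\theta-\rho_0(\theta)\}$ and
\[
\Xi(t)=\int_s^t\big[f(\theta,r(\theta),X(\theta),X(\kappa\theta))-f(\theta,r(\theta),X(\theta),X(\theta))\big]d\theta .
\]
Then, for $p\in\{1,2\}$,
\[
\|(u^\rho-X)^*\|_p\le C\big(\|\xi(0)-X(s)\|_2+\|\Xi^*\|_p+R\rho+RL_d\sqrt\rho\big).
\]
\end{lem}

\begin{proof}
Write $u=u^\rho$ and omit the arguments $(\theta,r(\theta))$. Then
\begin{align*}
u(t)-X(t)=F(t)&+\int_s^t\big[f(u(\theta),u(\kappa\theta))-f(X(\theta),X(\kappa\theta))\big]d\theta\\
&+\int_s^t\big[g(u(\theta),u(\kappa\theta))-g(X(\theta),X(\kappa\theta))\big]dW,
\end{align*}
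where $F=\xi(0)-X(s)+\Xi+F_1+F_2$. Here
\[
F_1(t)=\int_s^t\big[g(X(\theta),X(\kappa\theta))-g(X(\theta),X(\theta))\big]dW,
\]
and $F_2$ is the error made by replacing $u(\theta-\rho_0(\theta))$ with $u(\kappa\theta)$ in \eqref{eq}. The drift and noise integrands of $F_2$ vanish for $\theta>s+\rho$, and are bounded by $2L|\xi|_\rho$ and $2L_d|\xi|_\rho$. Together with \eqref{std}, this gives $\|F_1^*\|_2+\|F_2^*\|_2\le CR(\rho+L_d\sqrt\rho)$.

Let $y(t)=\|\sup_{[s,t]}|u-X|\|_p$, which is finite. By $(A_0)$ and the Burkholder--Davis--Gundy inequality, for $\tau\le1$,
\[
y(t+\tau)\le\|F^*\|_p+Cy(t)+C'\sqrt\tau\,y(t+\tau).
\]
Choose $\tau$ with $C'\sqrt\tau\le1/2$ and iterate from $y(s)\le\|F^*\|_p$. We get $y(s+T)\le C\|F^*\|_p$.
\end{proof}

\begin{lem}\label{mom}
Suppose $(B_1)$ holds. There are $\rho^*\in(0,1]$ and $\gamma'>0$ such that, for $\rho\le\rho^*$ and $t\ge s$,
\[
\E|u^\rho_t|_\rho^2\le C\big(1+e^{-\gamma'(t-s)}\E|\xi|_\rho^2\big).
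\]
\end{lem}

\begin{proof}
Choose $T\ge1$ with $Me^{-\gamma T}\le1/16$, and put $a=\||\xi|_\rho\|_2$. Apply Lemma \ref{comp} with $p=2$ and $X(s)=\xi(0)$. By \eqref{std} we have $\|\Xi^*\|_2\le C(1+a)\sqrt\rho$, so $\|(u^\rho-X)^*\|_2\le C(1+a)\sqrt\rho$. Using \eqref{std} on $[s+T-\rho,s+T]$ and then $(B_1)$, we find
\[
\||u^\rho_{s+T}|_\rho\|_2\le\|X(s+T)\|_2+C(1+a)\sqrt\rho\le\sqrt M+\tfrac14a+C(1+a)\sqrt\rho .
\]
If $C\sqrt{\rho^*}\le1/4$, the right side is at most $a/2+C$. Now iterate, and use the bound $\||u^\rho_t|_\rho\|_2\le C(1+a)$ for $t\in[s,s+T]$ at intermediate times.
\end{proof}

\begin{thm}\label{exist}
Suppose $(A_0)$, $(A_1)$ and $(B_1)$ hold, and let $\rho\le\rho^*$.

(i) Equation \eqref{eq} has a backward tight evolution system of measures. It has a $\varpi$-periodic one if $f$, $g$ and $\rho_0$ are $\varpi$-periodic in time.

(ii) Every backward tight evolution system $(\mu^\rho_t)$ of \eqref{eq} has $S$-marginals $\pi$ and satisfies $\sup_t\int|\xi|_\rho^2\,d\mu^\rho_t\le C$.

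(iii) If $(B_2)$ also holds, then \eqref{lim} has exactly one backward tight evolution system $(\mu^0_t)$. It has $S$-marginals $\pi$ and second moments at most $C$. It is $\varpi$-periodic if $b$ and $\sigma$ are.
\end{thm}

\begin{proof}
(i) We use the Krylov--Bogolyubov method, as in \cite{DR,LLP}. For $|\xi|_\rho\le a$ we have $\E|u^\rho(v)-u^\rho(v')|^4\le C_a|v-v'|^2$ on $[s,s+\rho]$, uniformly in $s$. By Kolmogorov's criterion, the corresponding laws of $u^\rho_{s+\rho}$ form a tight set. Lemma \ref{mom} and the Markov property at time $t-\rho$ then show that $\{\delta_{(0,1)}P^\rho_{s,t}:t\ge s+\rho\}$ is tight.

Choose $k_i\to\infty$ such that $\delta_{(0,1)}P^\rho_{-k_i,-l}$ converges weakly to some $\mu_{-l}$ for every integer $l\ge0$. The family $\{\mu_{-l}\}$ is tight. By the Feller property, $\mu_t=\mu_{-l}P^\rho_{-l,t}$ does not depend on the choice of $-l\le t$, and it defines an evolution system. In the periodic case, the Feller kernel $P^\rho_{0,\varpi}$ has an invariant measure $\mu$, and we put $\mu_t=\mu P^\rho_{-k\varpi,t}$ for $-k\varpi\le t$.

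(ii) For $a>0$ and $s_k\le t$, Lemma \ref{mom} gives
\[
\int(|\xi|_\rho^2\wedge a)\,d\mu^\rho_t\le C+\int\big(Ce^{-\gamma'(t-s_k)}|\xi|_\rho^2\wedge a\big)\,d\mu^\rho_{s_k}.
\]
The last integral tends to zero by tightness. Now let $a\to\infty$. The $S$-marginal at time $t$ is the law of the chain run for an arbitrarily long time from some initial law, so it equals $\pi$.

(iii) Existence, the marginals and the moment bound follow in the same way. By Kantorovich duality, $(B_2)$ implies
\begin{equation}\label{contr}
\W_1(\mu P^0_{s,t},\nu P^0_{s,t})\le Me^{-\gamma(t-s)}\W_1(\mu,\nu)
\end{equation}
for $\mu,\nu$ with the same $S$-marginal and finite first moments. Letting $s\to-\infty$ gives uniqueness, and uniqueness gives periodicity.
\end{proof}

\section{Limits of evolution systems of measures}

Let $Y$ be a square integrable random vector in $\R^n$. We denote by $\En(Y)=-\int p\log p$ its differential entropy, where $p$ is its density; $\En(Y)=-\infty$ if there is no density. We denote by $\En_\rho(Y)$ the Shannon entropy of $\lfloor Y/\rho\rfloor\in\mathbb Z^n$, with integer parts taken coordinatewise.

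\begin{lem}\label{ent}
(a) $\En(Y)\le\En_\rho(Y)+n\log\rho$, with equality if $Y$ has a density that is constant on each cube $\rho(k+[0,1)^n)$, $k\in\mathbb Z^n$.

(b) $|\En_\rho(Y)-\En_\rho(Y')|\le n+n\log(3+2\E|Y-Y'|/\rho)$. In particular, $0\le\En_\rho(Y)\le n+n\log(3+2\E|Y|/\rho)$.

(c) If $Y_k\to Y$ in $L^2$, then $\limsup\En(Y_k)\le\En(Y)$.
\end{lem}

\begin{proof}
Part (a) is Jensen's inequality on each cube. For (b), let $V$ be integer valued with $\E|V|\le a$. Comparing its law with the one proportional to $e^{-|k|/a}$ shows that its entropy is at most $1+\log(1+2a)$. Apply this to the coordinates of $\lfloor Y/\rho\rfloor-\lfloor Y'/\rho\rfloor$, with $a=1+\E|Y-Y'|/\rho$, and use the subadditivity of entropy. Part (c) follows from the lower semicontinuity of the relative entropy with respect to the standard Gaussian law.
\end{proof}

In the next three lemmas there is no switching, and the time interval is $[0,T]$. Let
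\[
dX_t=b(t,X_t)dt+\sigma(t,X_t)dW_t,
\]
where $b,\sigma$ are Borel and $2L$-Lipschitz in $x$, with $|b(t,0)|+|\sigma(t,0)|\le L$. The initial value $X_0$ is independent of $W$, and $R=1+\|X_0\|_2<\infty$. Let $\theta\mapsto\kappa\theta$ be Borel with $\max\{0,\theta-\rho\}\le\kappa\theta\le\theta$. Let $D_\theta(x,y)$ be a Borel $\R^n$-valued function that is $3L$-Lipschitz in $x$ and in $y$, with $D_\theta(x,x)=0$. Define
\[
Z_\theta(x)=\int_{\kappa\theta}^\theta\sigma(v,x)dW_v,\qquad \psi_\theta(x)=\E D_\theta(x+Z_\theta(x),x).
\]
Since $\|Z_\theta(x)-Z_\theta(x')\|_2\le2L|x-x'|$, the functions $\psi_\theta$ are $C$-Lipschitz. Processes indexed by $\theta$ are taken in jointly measurable versions.

\begin{lem}\label{fwd}
We have
\[
\Big\|\sup_{t\le T}\Big|\int_0^t\big[D_\theta(X_\theta,X_{\kappa\theta})-\psi_\theta(X_{\kappa\theta})\big]d\theta\Big|\Big\|_2\le CR\rho .
\]
\end{lem}

\begin{proof}
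We start with a general inequality. Let $(\G_v)$ be a filtration, extended constantly outside $[0,T]$. Suppose that $\eta_\theta$ is $\G_{\theta+\rho}$-measurable and $\E[\eta_\theta|\G_{\theta-\rho}]=0$. Then
\begin{equation}\label{block}
\E\sup_{t\le T}\Big|\int_0^t\eta_\theta\,d\theta\Big|^2\le C\rho\int_0^T\E|\eta_\theta|^2d\theta .
\end{equation}
To see this, put $\eta_\theta=0$ for $\theta>T$. The integral of $\eta$ over $[i\rho,(i+1)\rho]$ is $\G_{(i+2)\rho}$-measurable and centered given $\G_{(i-1)\rho}$. Sorted by $i$ modulo $3$, these integrals form three martingale difference sequences. Doob's inequality and the Cauchy--Schwarz inequality bound the sums of complete blocks. The square of an incomplete block is at most $\rho\int_0^T|\eta_\theta|^2d\theta$. This proves \eqref{block}.

Now write $X_\theta=X_{\kappa\theta}+Z_\theta(X_{\kappa\theta})+e_\theta$, where
\[
e_\theta=\int_{\kappa\theta}^\theta b(v,X_v)dv+\int_{\kappa\theta}^\theta[\sigma(v,X_v)-\sigma(v,X_{\kappa\theta})]dW_v .
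\]
By \eqref{std}, $\|e_\theta\|_2\le CR\rho$. The integrand in the lemma differs by at most $3L|e_\theta|$ from
\[
\eta_\theta=D_\theta\big(X_{\kappa\theta}+Z_\theta(X_{\kappa\theta}),X_{\kappa\theta}\big)-\psi_\theta(X_{\kappa\theta}).
\]
This variable is measurable at time $\theta$ and centered given the past up to time $\kappa\theta$. Moreover $\|\eta_\theta\|_2\le CR\sqrt\rho$. Apply \eqref{block}.
\end{proof}

In the next two lemmas we assume $\En(X_0)>-\infty$ and put
\[
I=\En(X_T)-\En(X_0)+C_0,\qquad C_0=2nT(L+L^2).
\]

\begin{lem}\label{rev}
Suppose that $b$ and $\sigma$ are smooth, and bounded together with all their derivatives. Then $I\ge0$. There are a filtration $(\G_v)$, a $(\G_v)$-Wiener process $B$ and a progressive process $\beta$ such that $\hat X_v=X_{T-v}$ is adapted and
\begin{equation}\label{back}
d\hat X_v=\beta_v\,dv+\sigma(T-v,\hat X_v)dB_v .
\end{equation}
The variable $A=\int_0^T|\beta_v|dv$ satisfies $\|A\|_1\le CR\sqrt{1+I}$. If $|\sigma|\le L$, then also $\|A\|_2\le C(R+\sqrt I)$. The constants do not depend on higher derivatives or on the suprema of the coefficients.
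\end{lem}

\begin{proof}
We recall three facts about the flow $\varphi_{s,t}$ of the equation \cite[Chapter 4]{K}. First, it consists of diffeomorphisms. Second, with $\sigma_k$ the columns of $\sigma$,
\[
\log\det\nabla\varphi_{0,T}(X_0)=\sum_k\int_0^T\operatorname{div}\sigma_k\,dW^k+\int_0^T\Big(\operatorname{div}b-\frac12\sum_k\operatorname{tr}\big[(\nabla\sigma_k)^2\big]\Big)dt,
\]
where the coefficients are evaluated at $(t,X_t)$. The expectation of this quantity is at least $-C_0$. Third, put $\hat W_v=W_{T-v}-W_T$ and $\hat b=-b+\sum_k(\nabla\sigma_k)\sigma_k$. For each fixed $y$, the process $Y_v=\varphi_{T-v,T}^{-1}(y)$ solves the It\^o equation
\begin{equation}\label{inv}
dY_v=\hat b(T-v,Y_v)dv+\sigma(T-v,Y_v)d\hat W_v,\qquad Y_0=y.
\end{equation}

Let $\mathbf P$ be the law of $(X_T,\hat W)$, and let $\mathbf P_0$ be the product of its two marginals. Let $p_0$ be the density of $X_0$. Given $W$, the variable $X_T$ has the density $(p_0/\det\nabla\varphi_{0,T})\circ\varphi_{0,T}^{-1}$. Hence $X_T$ has a density $p_T$, we have $\mathbf P\ll\mathbf P_0$, and
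\[
\log\frac{d\mathbf P}{d\mathbf P_0}(X_T,\hat W)=\log p_0(X_0)-\log\det\nabla\varphi_{0,T}(X_0)-\log p_T(X_T).
\]
The first two terms on the right are integrable. The positive part of the third is integrable because $X_T\in L^2$. The relative entropy therefore satisfies $0\le H(\mathbf P|\mathbf P_0)\le I$.

Let $\G_v$ be the augmented filtration generated by $X_T$ and $\hat W|_{[0,v]}$. Under $\mathbf P_0$, the process $\hat W$ is a Wiener process in this filtration. We use Girsanov's theorem under a finite entropy condition \cite[Theorems 2.1 and 2.3]{Le}. It gives a progressive process $\zeta$ such that $B=\hat W-\int_0^\cdot\zeta_v\,dv$ is a $(\G_v)$-Wiener process under $\mathbf P$, and
\[
\E\int_0^T|\zeta_v|^2dv\le2H(\mathbf P|\mathbf P_0)\le2I .
\]
Under $\mathbf P_0$, equation \eqref{inv} holds with the independent initial value $y=X_T$. Stochastic integrals are preserved by an absolutely continuous change of measure, so it also holds under $\mathbf P$, where $Y=\hat X$. This is \eqref{back} with $\beta=\hat b+\sigma\zeta$. Finally,
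\[
A\le C(1+X^*)+\sqrt T\,\sup_{t\le T}|\sigma(t,X_t)|\Big(\int_0^T|\zeta_v|^2dv\Big)^{1/2},
\]
and both bounds follow from \eqref{std} and the Cauchy--Schwarz inequality.
\end{proof}

The following interchange estimate needs neither smoothness nor nondegeneracy.

\begin{lem}\label{swap}
We have $I\ge0$, and the process
\[
\Sigma(t)=\int_0^t\big[D_\theta(X_\theta,X_{\kappa\theta})-D_\theta(X_{\kappa\theta},X_\theta)\big]d\theta
\]
satisfies $\|\Sigma^*\|_1\le CR\rho\sqrt{1+I}$. If $|\sigma|\le L$, then $\|\Sigma^*\|_2\le C\rho(R+\sqrt I)$.
\end{lem}

\begin{proof}
\emph{Step 1: smoothing.} Extend $b,\sigma$ by zero outside $[0,T]$. Compose them with the projection of $x$ onto the ball of radius $k$, and mollify in $(t,x)$ at scale $1/k$. The resulting $b^k,\sigma^k$ are smooth and bounded together with their derivatives. They keep the Lipschitz constant $2L$ and, if it was assumed, the bound $|\sigma|\le L$. Their values at $x=0$ are bounded by a multiple of $L$, which affects only $C$.

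For almost every $t$, they converge to $b(t,\cdot)$ and $\sigma(t,\cdot)$ pointwise. By dominated convergence and Gronwall's inequality, the solutions starting from $X_0$ satisfy $\|(X^k-X)^*\|_2\to0$. The corresponding processes $\Sigma^k$ converge in the same sense, and $\limsup I^k\le I$ by Lemma \ref{ent}(c). So we may assume that Lemma \ref{rev} applies. It then suffices to prove
\begin{equation}\label{goal}
\|\Sigma^*\|_p\le C\rho(R+\|A\|_p),\qquad p\in\{1,2\}.
\end{equation}
The integrand of $\Sigma$ equals
\[
\big[D_\theta(X_\theta,X_{\kappa\theta})-\psi_\theta(X_{\kappa\theta})\big]-\big[D_\theta(X_{\kappa\theta},X_\theta)-\psi_\theta(X_\theta)\big]-\big[\psi_\theta(X_\theta)-\psi_\theta(X_{\kappa\theta})\big].
\]
Lemma \ref{fwd} handles the first bracket.

\emph{Step 2: the second bracket.} Put $\hat Z_\theta(x)=\int_{T-\theta}^{T-\kappa\theta}\sigma(T-v,x)dB_v$. This variable is independent of $\G_{T-\theta}$ and has the same Gaussian law as $Z_\theta(x)$. By \eqref{back},
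\[
X_{\kappa\theta}=X_\theta+\hat Z_\theta(X_\theta)+\int_{T-\theta}^{T-\kappa\theta}\beta_v\,dv+\hat e_\theta,
\]
where
\[
\hat e_\theta=\int_{T-\theta}^{T-\kappa\theta}[\sigma(T-v,\hat X_v)-\sigma(T-v,X_\theta)]dB_v .
\]
The It\^o isometry and \eqref{std} give $\|\hat e_\theta\|_2\le CR\rho$. Fubini's theorem gives
\[
\int_0^T\int_{T-\theta}^{T-\kappa\theta}|\beta_v|\,dv\,d\theta\le\rho A .
\]
It remains to consider $\hat\eta_\theta=D_\theta(X_\theta+\hat Z_\theta(X_\theta),X_\theta)-\psi_\theta(X_\theta)$. It is $\G_{T-\theta+\rho}$-measurable and centered given $\G_{T-\theta}$, and $\|\hat\eta_\theta\|_2\le CR\sqrt\rho$. Apply \eqref{block} in the variable $T-\theta$, and write $\int_0^t=\int_0^T-\int_t^T$. The second bracket therefore obeys the bound in \eqref{goal}.

\emph{Step 3: the third bracket.} We prove the bound using only the Lipschitz constant of $\psi_\theta$. After mollifying in $x$, we may thus assume that $\psi_\theta$ has bounded second derivatives. For $0\le v_1\le v_2\le T$, apply It\^o's formula to $X$ on $[v_1,v_2]$ and to $\hat X$ on $[T-v_2,T-v_1]$. The two second order terms coincide, so subtraction gives
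\begin{equation}\label{lz}
2[\psi_\theta(X_{v_2})-\psi_\theta(X_{v_1})]=\int_{v_1}^{v_2}\nabla\psi_\theta(X_v)dX_v-\int_{T-v_2}^{T-v_1}\nabla\psi_\theta(\hat X_v)d\hat X_v .
\end{equation}
Define
\[
\Phi(t)=\int_0^T[\psi_\theta(X_{\theta\wedge t})-\psi_\theta(X_{\kappa\theta\wedge t})]d\theta,\qquad
G(v,x)=\int_0^T1_{\{\kappa\theta<v<\theta\}}\nabla\psi_\theta(x)d\theta .
\]
The integrand of $\Phi(t)$ vanishes for $\theta\ge t+\rho$. Hence $\Phi(t)$ differs from the integral of the third bracket over $[0,t]$ by at most $C\rho X^*$. Also $|G|\le C\rho$, since $\kappa\theta<v<\theta$ forces $v<\theta<v+\rho$. By \eqref{lz} and the stochastic Fubini theorem,
\[
2\Phi(t)=\int_0^tG(v,X_v)dX_v-\int_{T-t}^TG(T-v,\hat X_v)d\hat X_v .
\]
The drift parts are bounded by $C\rho(1+X^*+A)$. By Doob's inequality in the two filtrations, the suprema of the martingale parts have $L^2$ norm at most $CR\rho$. This proves \eqref{goal}.
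\end{proof}

We return to the switching systems. The law of a solution may be singular, so we first spread the initial value over a cube of side $\rho$.

\begin{thm}\label{finite}
Suppose $(A_0)$--$(A_1)$ hold. Let $T\ge1$, $0<\rho\le1$ and $R=1+\||\xi|_\rho\|_2<\infty$. Let $u^0$ solve \eqref{lim} with $u^0(s)=\xi(0)$ and with the same $W,r$ as $u^\rho$. There are constants $C,C_1$, depending only on $n,m,N,L,T$, such that
\[
J=\En_\rho(u^0(s+T))-\En_\rho(u^0(s))+C_1
\]
satisfies $0\le J\le C\log(eR/\rho)$, and
\begin{equation}\label{fin1}
\E\sup_{s\le t\le s+T}|u^\rho(t)-u^0(t)|\le C\big(R\rho\sqrt{1+J}+R^2\lambda(\rho)+RL_d\sqrt\rho\big).
\end{equation}
If $\Delta f=0$, $L_d=0$ and $|\sigma|\le L$, then
\begin{equation}\label{fin2}
\|(u^\rho-u^0)^*\|_2\le C\rho(R+\sqrt J).
\end{equation}
\end{thm}

\begin{proof}
Let $U$ be uniform on $[0,1)^n$ and independent of everything else. Let $X$ solve \eqref{lim} with $X(s)=\rho(\lfloor\xi(0)/\rho\rfloor+U)$. Then $|X(s)-\xi(0)|\le\sqrt n\,\rho$, and Gronwall's inequality gives
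\begin{equation}\label{blur}
\|(X-u^0)^*\|_2\le C\rho .
\end{equation}
By Lemma \ref{comp}, it remains to estimate $\Xi$.

Put $D_\theta(x,y)=f(\theta,r(\theta),x,y)-f(\theta,r(\theta),x,x)$. Then
\[
D_\theta(x,y)=\tfrac12\big[D_\theta(x,y)-D_\theta(y,x)\big]+\tfrac12\Delta f(\theta,r(\theta),x,y).
\]
Thus $\Xi=\frac12\Sigma+\frac12\Xi_1$, where $\Sigma$ is as in Lemma \ref{swap} with initial time $s$, and
\[
\E\,\Xi_1^*\le\lambda(\rho)\int_s^{s+T}\Big(1+\frac{\E|X(\theta)-X(\kappa\theta)|^2}{\rho}\Big)d\theta\le CR^2\lambda(\rho).
\]

Condition on the path $\mathbf r=r|_{[s,s+T]}$. Then the coefficients and $D$ are deterministic, and the increments of $W$ are Brownian and independent of $X(s)$. The conditional density of $X(s)$ is constant on the cubes of Lemma \ref{ent}(a). So Lemma \ref{swap} applies, with quantities $R_{\mathbf r}$ and $I_{\mathbf r}$ satisfying $\E R_{\mathbf r}^2\le CR^2$ and
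\[
0\le I_{\mathbf r}\le J_{\mathbf r}:=\En_\rho(X(s+T)\mid\mathbf r)-\En_\rho(\xi(0)\mid\mathbf r)+C_0 .
\]
Here the entropies are those of the conditional laws.

Conditioning does not increase entropy on average. With Lemma \ref{ent}(b) and \eqref{blur}, this gives
\[
\E\,\En_\rho(X(s+T)\mid\mathbf r)\le\En_\rho(X(s+T))\le\En_\rho(u^0(s+T))+C .
\]
The conditional law of $\xi(0)$ given $\mathbf r$ depends only on $r(s)$, which takes $N$ values. Therefore
\[
\E\,\En_\rho(\xi(0)\mid\mathbf r)\ge\En_\rho(\xi(0))-\log N .
\]
It follows that $0\le\E J_{\mathbf r}\le J$ for a suitable $C_1$. By the Cauchy--Schwarz inequality,
\[
\E\,\Sigma^*\le C\rho\,\E\big[R_{\mathbf r}\sqrt{1+J_{\mathbf r}}\big]\le CR\rho\sqrt{1+J}.
\]
This proves \eqref{fin1}. Under the additional assumptions, $\Xi_1=0$ and $\E(\Sigma^*)^2\le C\rho^2\E(R_{\mathbf r}^2+J_{\mathbf r})$, which gives \eqref{fin2}. The upper bound on $J$ follows from Lemma \ref{ent}(b) and \eqref{std}.
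\end{proof}

\begin{rem}
Theorem \ref{finite} uses no stability assumption. It shows that any evolution system of \eqref{eq} with a finite second moment at time $s$ satisfies
\[
\W_1(\bar\mu^\rho_t,\bar\mu^\rho_sP^0_{s,t})\le C\big(\rho\sqrt{\log(e/\rho)}+\lambda(\rho)+L_d\sqrt\rho\big),
\]
where $C$ also depends on that moment and on $t-s$. For equation \eqref{eq}, this is a quantitative form of \cite[Theorem 3.1(ii)]{LLP}.
\end{rem}

\begin{thm}\label{main}
Suppose $(A_0)$--$(A_1)$ and $(B_1)$--$(B_2)$ hold. Let $0<\rho\le\rho^*$, let $\rho_0:\R\to[0,\rho]$ be Borel, and let $(\mu^\rho_t)$ be any backward tight evolution system of measures of \eqref{eq}. Put $\varepsilon(\rho)=\lambda(\rho)+L_d\sqrt\rho$.

(i) We have
\[
\sup_{t\in\R}\W_1(\bar\mu^\rho_t,\mu^0_t)\le C\big(\rho\sqrt{\log(e/\rho)}+\varepsilon(\rho)\big).
\]

(ii) Suppose that $b$ and $\sigma$ are independent of time or have a common period $\varpi$. Alternatively, suppose that the $\R^n$-marginals of $\mu^0_t$ have differential entropies bounded below. Then
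\[
\sup_{t\in\R}\W_1(\bar\mu^\rho_t,\mu^0_t)\le C\big(\rho+\varepsilon(\rho)\big).
\]

(iii) Without the assumptions of (ii), whenever $t_2-t_1\ge\log(e/\rho)$,
\[
\frac1{t_2-t_1}\int_{t_1}^{t_2}\W_1(\bar\mu^\rho_t,\mu^0_t)\,dt\le C\big(\rho+\varepsilon(\rho)\big).
\]

The constants depend only on $n,m,N,L,M,\gamma$ and, in (ii), on $\varpi$ or on the entropy bound.
\end{thm}

\begin{proof}
Choose $T\ge1$ with $Me^{-\gamma T}\le1/2$. In the periodic case, take $T$ to be a multiple of $\varpi$. Put
\[
x(s)=\rho^{-1}\W_1(\bar\mu^\rho_s,\mu^0_s),\qquad \Theta(s)=\En_\rho(\mu^0_{s+T})-\En_\rho(\mu^0_s),
\]
where the entropies refer to the $\R^n$-marginals. By Theorem \ref{exist} and Lemma \ref{ent}(b), $\bar x=\sup_sx(s)$ is finite and
\begin{equation}\label{entb}
0\le\En_\rho(\mu^0_s)\le n+n\log(3+C/\rho).
\end{equation}

Apply Theorem \ref{finite} with $(\xi,r(s))$ distributed as $\mu^\rho_s$, so that $R\le C$. The law of $(u^0(s+T),r(s+T))$ is $\nu=\bar\mu^\rho_sP^0_{s,s+T}$. By \eqref{contr}, $\W_1(\nu,\mu^0_{s+T})\le\rho x(s)/2$. Lemma \ref{ent}(b), used at the times $s$ and $s+T$, now gives
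\begin{equation}\label{J}
0\le J\le C+\Theta(s)+2n\log(3+2x(s)).
\end{equation}
The triangle inequality and \eqref{fin1} yield
\begin{equation}\label{rec}
x(s+T)\le\tfrac12x(s)+C\varepsilon(\rho)/\rho+C\sqrt{1+J}.
\end{equation}
Insert \eqref{J} and take the supremum over $s$. The logarithm of $3+2\bar x$ can be absorbed into $\bar x/4+C$, and we obtain
\[
\bar x\le C\Big(1+\varepsilon(\rho)/\rho+\sup_s\sqrt{\max\{\Theta(s),0\}}\Big).
\]
Part (i) follows from \eqref{entb}.

In the autonomous and periodic cases, $\Theta=0$ by Theorem \ref{exist}(iii). If the differential entropies are bounded below, Lemma \ref{ent}(a) gives $\En_\rho(\mu^0_s)\ge-n\log\rho-C$. Then $\Theta\le C$ by \eqref{entb}. This proves (ii).

For (iii), use $\sqrt{1+J}\le1+J$ in \eqref{rec}. By \eqref{J}, there is a constant $C_2$ such that
\[
x(s+T)\le\tfrac34x(s)+C(1+\varepsilon(\rho)/\rho)+C_2\Theta(s).
\]
The functions $x$ and $\Theta$ are Borel, since the measures depend continuously on time. Integrate over $[t_1,t_2]$. The integral of $\Theta$ telescopes, and by \eqref{entb} it is at most $C\log(e/\rho)$. Also $\int_{t_1}^{t_2}x(s+T)ds\ge\int_{t_1}^{t_2}x(s)ds-T\bar x$. Hence
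\[
\frac14\int_{t_1}^{t_2}x(s)ds\le C(1+\varepsilon(\rho)/\rho)(t_2-t_1)+T\bar x+C\log(e/\rho).
\]
Bound $\bar x$ by (i), and use $t_2-t_1\ge\log(e/\rho)\ge1$.
\end{proof}

\section{Application and optimality}

Consider the controlled system
\begin{equation}\label{ctrl}
du(t)=\big[h(r(t),u(t))+K(r(t),u(t-\rho_0(t)))\big]dt+\sigma(r(t),u(t))dW(t),
\end{equation}
where $h$, $K$ and $\sigma$ are globally Lipschitz in the state. The problem of \cite{LLLM,LLP} corresponds to $K(j,y)=A(j)y$ and $\rho_0(t)=t-\lfloor t/\rho\rfloor\rho$. Equation \eqref{ctrl} also allows saturated feedback. It allows deterministic irregular observation times and transmission lags as well, provided that the observation in use is never older than $\rho$.

The limiting equation is autonomous, with $b=h+K$. The contractivity condition of \cite{LLP} is the following.

\medskip
$(A_2)$ There are $\beta_0>0$ and symmetric positive definite matrices $Q_j$ such that, for all $j,x,y$ and with $z=x-y$,
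\begin{multline*}
2z^\top Q_j[b(j,x)-b(j,y)]+\operatorname{tr}\big[(\sigma(j,x)-\sigma(j,y))^\top Q_j(\sigma(j,x)-\sigma(j,y))\big]\\
+\sum_ir_{ji}z^\top Q_iz\le-\beta_0|z|^2 .
\end{multline*}

\begin{lem}\label{A2}
Condition $(A_2)$ implies $(B_1)$ and $(B_2)$. It also implies \eqref{contr} with $\W_2$ in place of $\W_1$.
\end{lem}

\begin{proof}
Let $V(z,j)=z^\top Q_jz$, and let $z(t)$ be the difference of two solutions of \eqref{lim} with the same $W$ and $r$. The generalized It\^o formula \cite{MY} gives $\frac d{dt}\E V(z(t),r(t))\le-\beta_0\E|z(t)|^2$. Hence $\|z(t)\|_2\le Me^{-\gamma(t-s)}\|z(s)\|_2$ for some $M,\gamma>0$, which gives both contraction estimates. Taking $y=0$ in $(A_2)$ shows that the generator of \eqref{lim} applied to $V$ is at most
\[
-\beta_0|x|^2+C(1+|x|)\le-\beta_0|x|^2/2+C .
\]
This gives $(B_1)$, after adjusting $M$ and $\gamma$.
\end{proof}

\begin{rem}
Conditions $(B_1)$--$(B_2)$ also cover multi-well systems, for which $(A_2)$ fails. Suppose that $\sigma$ is the identity and that $(x-y)\cdot(b(j,x)-b(j,y))\le-c|x-y|^2$ for all $j$ and all sufficiently large $|x-y|$, with $c>0$. Then $(B_1)$ is immediate, and Eberle's reflection coupling \cite{E}, run along a fixed path of $r$, gives $(B_2)$.
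\end{rem}

\begin{thm}\label{control}
Suppose that $h,K,\sigma$ are globally Lipschitz and that the limiting equation of \eqref{ctrl} satisfies $(B_1)$--$(B_2)$. Let $\mu^0$ be its invariant measure, and let $\rho\le\rho^*$. Then \eqref{ctrl} has a backward tight evolution system of measures, and a $\rho$-periodic one if $\rho_0$ is $\rho$-periodic. Every backward tight evolution system satisfies
\[
\sup_{t\in\R}\W_1(\bar\mu^\rho_t,\mu^0)\le C\rho .
\]
If $(A_2)$ holds and either $K(j,y)=A(j)y$ or $\sigma$ is bounded, then the same estimate holds in $\W_2$.
\end{thm}

\begin{proof}
Here $\Delta f=0$ and $L_d=0$. The first assertions follow from Theorems \ref{exist} and \ref{main}(ii).

For the last one, use Lemma \ref{A2} to choose $T$ such that $P^0_{s,s+T}$ contracts both $\W_1$ and $\W_2$ by the factor $1/2$. Start $u^\rho$ from $\mu^\rho_s$, and let $u^0(s)=\xi(0)$. We claim that $\|(u^\rho-u^0)^*\|_2\le C\rho$.

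If $\sigma$ is bounded, enlarge $L$ so that $|\sigma|\le L$. By \eqref{J} and the $\W_1$ estimate we have $J\le C$, and the claim follows from \eqref{fin2}. If $K$ is linear, condition on the path of $r$ and apply Lemma \ref{fwd} to $X=u^0$ and $D_\theta(x,y)=A(r(\theta))(y-x)$. In this case $\psi_\theta=0$, so $\|\Xi^*\|_2\le C\rho$, and the claim follows from Lemma \ref{comp}. In both cases,
\[
\W_2(\bar\mu^\rho_{s+T},\mu^0)\le\tfrac12\W_2(\bar\mu^\rho_s,\mu^0)+C\rho .
\]
These distances are bounded in $s$ by Theorem \ref{exist}, so we may take the supremum.
\end{proof}

In particular, under the hypotheses of \cite[Theorem 4.9]{LLP}, the weak convergence proved there holds in $\W_2$ at the rate $\rho$, uniformly in time. For nonlinear feedback we do not claim that $(\mu^\rho_t)$ is unique; the estimate holds for every backward tight choice.

We finish by showing that the rates in Theorems \ref{main} and \ref{control} cannot be improved within their hypotheses.

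\begin{thm}\label{sharp}
In each of the following cases there are coefficients $f,g$, independent of $\rho$, that satisfy $(A_0)$--$(A_1)$ and $(B_1)$--$(B_2)$ with $N=1$. For every small $\rho$ there are a delay $\rho_0$ and a backward tight evolution system such that $d_\rho(t)=\W_1(\bar\mu^\rho_t,\mu^0_t)$ has the stated behavior, with $c>0$ independent of $\rho$.

(a) The system is \eqref{ctrl} with linear feedback and equidistant observations, $(A_2)$ holds, and $d_\rho(t)=\rho/(4\sqrt\pi)+O(\rho^2)$ uniformly in $t$.

(b) For a given $\alpha\in[0,1]$, the system is autonomous, $L_d=0$, $\lambda(\rho)\le2\rho^{(1+\alpha)/2}$, and $d_\rho(t)\ge c\rho^{(1+\alpha)/2}$ for all $t$.

(c) The system is autonomous, $\lambda(\rho)=0$, $L_d=1$, and $d_\rho(t)\ge c\sqrt\rho$ for all $t$.

(d) We have $\lambda(\rho)=0$, $L_d=0$, and $\sup_td_\rho(t)\ge c\rho\sqrt{\log(1/\rho)}$.
\end{thm}

\begin{proof}
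In all four examples $b(t,x)=-x$, and $\sigma$ is bounded and independent of $x$. So $(B_1)$--$(B_2)$ hold. Each evolution system consists of the laws of the segments of an explicit solution on $\R$. That solution is periodic in (a), stationary in (b) and (c), and stationary for $t\le0$ in (d). Hence the systems are backward tight.

(a) Take $du=-u(\lfloor t/\rho\rfloor\rho)dt+dW$. For $0\le\tau\le\rho$,
\[
u(k\rho+\tau)=(1-\tau)u(k\rho)+W(k\rho+\tau)-W(k\rho).
\]
The periodic solution is centered Gaussian with variance $1/(2-\rho)$ at the observation times. At time $k\rho+\tau$ its variance is
\[
v=\frac{1+\tau^2-\tau\rho}{2-\rho}=\frac12+\frac\rho4+O(\rho^2).
\]
Since $\mu^0$ is centered Gaussian with variance $1/2$, we get $d_\rho=\sqrt{2/\pi}\,|\sqrt v-\sqrt{1/2}|$. This proves (a).

In the remaining cases we take $\rho_0\equiv\rho$, and subscripts denote coordinates. The first coordinate is the stationary solution of $du_1=-u_1dt+dW_1$. Its increment $Y(t)=u_1(t)-u_1(t-\rho)$ is centered Gaussian with variance $1-e^{-\rho}$. The last coordinate will vanish under $\mu^0_t$, so $d_\rho(t)$ is at least its mean absolute value under $\bar\mu^\rho_t$.

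(b) Let $\phi(z)=\min\{|z|,|z|^{1+\alpha}\}$, which is Lipschitz, and let $du_2=(-u_2+\phi(Y(t)))dt$. Then $|\Delta f|=2\phi(x_1-y_1)$, which gives the bound on $\lambda(\rho)$. Moreover $\E u_2(t)=\E\phi(Y(0))\ge c\rho^{(1+\alpha)/2}$.

(c) Let $du_2=-u_2dt+Y(t)dW_2$. Given $W_1$, the variable $u_2(t)$ is centered Gaussian with variance $\int_0^\infty e^{-2v}Y(t-v)^2dv$. Jensen's inequality for the probability measure $2e^{-2v}dv$ gives $\E|u_2(t)|\ge\pi^{-1/2}\E|Y(0)|\ge c\sqrt\rho$.

(d) For integers $k\ge4$ put $t_k=2k^2$. Let $q(t)=e^{k(t-t_k)}$ on $[t_k-2,t_k]$, and $q=0$ outside these intervals. On $[t_k-1,t_k]$ put $\ell(t)=q(t)/\sqrt k$ and
\[
D_t(x,y)=\ell(t)\sin\frac{x_1-y_1}{\ell(t)}\,\sin\frac{x_2+y_2}{\ell(t)}.
\]
At all other times put $D_t=0$. Consider
\[
du_2=-u_2dt+q(t)dW_1,\qquad du_3=\big(-u_3+D_t(u(t),u(t-\rho))\big)dt,
\]
with $u_2=u_3=0$ for $t\le0$. All first partial derivatives of $D_t$ are bounded by $1$, and $D_t(x,y)=-D_t(y,x)$. Thus $(A_0)$--$(A_1)$ hold, $\Delta f=0$ and $L_d=0$.

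Define
\[
a(t)=\E u_1(t)u_2(t)=\int_{-\infty}^te^{-2(t-v)}q(v)dv,\qquad w(t)=\E u_2(t)^2=\int_{-\infty}^te^{-2(t-v)}q(v)^2dv .
\]
We have $0\le q\le1$, and $q$ vanishes on an interval of length $4k-4\ge3k$ just before $t_k-2$. On $[t_k-2,t_k]$ we have $q\ge e^{-2k}$, and therefore
\[
a\le\tfrac12e^{-6k}+\frac q{k+2}\le\frac q4,\qquad w\le\tfrac12e^{-6k}+\frac{q^2}{2k+2}\le\frac{q^2}k,\qquad a'=q-2a\ge\frac q2 .
\]

Fix $t\in[t_k-1,t_k]$, and put $U=Y(t)/\ell(t)$ and $V=(u_2(t)+u_2(t-\rho))/\ell(t)$. Both $\E u_1(t)u_2(t-\rho)$ and $\E u_1(t-\rho)u_2(t)$ equal $e^{-\rho}a(t-\rho)$. Consequently,
\[
\E UV=\frac{a(t)-a(t-\rho)}{\ell(t)^2}\ge\frac{\rho e^{-k\rho}\sqrt k}{2\ell(t)},\qquad \E U^2\le\rho ke^{2k},\qquad \E V^2\le4 .
\]
The pair $(U,V)$ is centered Gaussian, so
\[
\E D_t(u(t),u(t-\rho))=\ell(t)\,e^{-(\E U^2+\E V^2)/2}\sinh(\E UV).
\]
This expectation is nonnegative for every $k$. Now let $\rho\le e^{-12}$ and choose $k=\lfloor\frac13\log(1/\rho)\rfloor$. Then $k\ge4$, $k\rho\le1$ and $\rho ke^{2k}\le1$. So the expectation is at least $\frac12e^{-7/2}\rho\sqrt k$ throughout $[t_k-1,t_k]$. Finally,
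\[
d_\rho(t_k)\ge\E u_3(t_k)\ge\int_{t_k-1}^{t_k}e^{-(t_k-t)}\,\E D_t(u(t),u(t-\rho))\,dt\ge c\rho\sqrt{\log(1/\rho)}.\qedhere
\]
\end{proof}

\end{document}
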